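\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{prb}[theorem]{Problem}
\newtheorem{rmk}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\RR}{{\mathbb{R}}}
\newcommand{\HH}{{\mathcal{H}}}
\newcommand{\FF}{{\mathcal{F}}}
\newcommand{\ii}{{\mathrm{i}}}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title[Recovering Densities from Distance Distributions]{The Distance between two Samples Characterizes a Typical Density, but not a Finite Gaussian Mixture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\rho$ be a probability density on $\RR^d$, $d\geq 2$, and let $\Delta$ be the squared distance between two independent samples from $\rho$. Call $\rho$ reconstructible if every probability measure on $\RR^d$ giving the same law of $\Delta$ is the image of $\rho$ under a rigid motion. We show that a typical density is reconstructible, although the law of $\Delta$ is a function of one variable only: on any set of positive measure, the reconstructible densities form a dense $G_\delta$ in the $L^1$ norm, and every density becomes reconstructible after a change on a set of arbitrarily small measure. We then consider mixtures of Gaussians with identity covariance. A typical infinite mixture is reconstructible. A mixture with a rotation invariant, compactly supported mixing measure is reconstructible exactly when its radial Fourier transform has only real zeros. A finite mixture is reconstructible exactly when it has one component.
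\end{abstract}
\maketitle

\section{Introduction}

Boutin and Kemper \cite{BK} proved that a generic configuration of $k\geq d+2$ points in $\RR^d$ is determined, up to relabeling and the action of the Euclidean group $E(d)$, by its unlabeled pairwise distances. Gortler, Theran and Thurston \cite{GTT} later showed that suitable subsets of the distances suffice. To account for noise, Boutin, King and Walther \cite{BKW} replaced the configuration by a probability density, and the list of distances by the law of the distance between two independent samples. They asked when this law determines the density up to a rigid motion \cite[Problem 2.1]{BKW}, and showed that it distinguishes a generic finite mixture of standard Gaussians from the other mixtures of that kind.

Their question makes sense without any model for the density, and there the evidence points to a negative answer. The unknown is a function of $d$ variables and the data is a function of one. In small-angle scattering, where exactly this data is measured, recovery without prior information is regarded as impossible \cite{Glatter}. Stuhrmann \cite{Stuhrmann} observed that the spherical harmonic components of a function can be rotated separately without affecting the data. Even convex polygons can share their distribution of distances \cite{MC}. The positive results that we know of for continuous shapes compare two members of a restricted class, such as generic polygons \cite{Waksman,OHara}, or a circle and another smooth curve \cite{MN}.

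In this paper the competing distribution is an arbitrary probability measure. We show that, in the sense of Baire category, most densities on any given set are nevertheless determined by their distribution of distances (Theorem \ref{thm:typical}). What the count of variables overlooks is that a density cannot be negative. Thin gaps in the support of one density impose inequalities on every competitor, and since the total mass is fixed, these inequalities must be equalities.

For the noise model of \cite{BKW} the answer is more delicate. Most infinite mixtures of standard Gaussians are determined (Theorem \ref{thm:infinite}). Rotation invariant mixtures with bounded means are determined precisely when their radial Fourier transform has only real zeros (Theorem \ref{thm:radial}); this covers a noisy point, sphere or ball. But no finite mixture with two or more components is determined, whatever its means and weights (Theorem \ref{thm:finite}). Hence the assumption in \cite{BKW} that both densities are Gaussian mixtures cannot be dropped for any configuration of at least two points.

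Several of our tools are borrowed. Recording a structure against a reference point mass is the idea of the heavy atom method in crystallography. Distances seen from a fixed point are the local distance distributions of \cite{MN}. Baire category was used for related uniqueness problems on convex bodies in \cite{GSW}. Section \ref{sec:radial} adapts the proof of Hardy's uncertainty principle \cite{Hardy} and the exchange of complex zeros in phase retrieval \cite{Akutowicz}.

\section{Problem Statement}

Throughout, $d\geq 2$, and an integrable function is identified with the measure it defines. For finite signed measures $\alpha,\beta$ on $\RR^d$, let $[\alpha,\beta]$ be the image of $\alpha\otimes\beta$ under $(x,y)\mapsto\norm{x-y}$, and put $[\alpha]=[\alpha,\alpha]$. The bracket is bilinear and symmetric. For a density $\rho$, the measure $[\rho]$ is the law of $\sqrt\Delta$, so it is equivalent to the distribution of distances $r(\Delta)$ of \cite{BKW}.

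For probability measures, write $\beta\sim\alpha$ if $[\beta]=[\alpha]$. We call $\alpha$ \emph{reconstructible} if every probability measure $\beta\sim\alpha$ on $\RR^d$ equals $g\alpha$ for some $g\in E(d)$.

\begin{prb}
Which densities are reconstructible? In particular, which Gaussian mixtures are?
\end{prb}

Let $G$ be the standard normal density on $\RR^d$, let $\sigma$ be the uniform probability measure on the unit sphere, and let $\hat\alpha(\xi)=\int e^{-\ii\xi\cdot x}d\alpha(x)$. With $J(s)=\int e^{\ii s\omega_1}d\sigma(\omega)$, we have
\begin{equation}\label{eq:intensity}
\int|\hat\alpha(s\omega)|^2d\sigma(\omega)=\int J(st)\,d[\alpha](t),\qquad s\in\RR .
\end{equation}
The right side is the Fourier transform of the rotation invariant measure with radial part $[\alpha]$. So \eqref{eq:intensity} and $[\alpha]$ determine each other. In particular $[\alpha]=[\beta]$ implies $[G*\alpha]=[G*\beta]$, also for signed measures.

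Let $d_P$ be the Prokhorov metric, which metrizes weak convergence of probability measures, and set
\[
d_E(\alpha,\beta)=\inf_{g\in E(d)}d_P(\alpha,g\beta),\qquad a(\alpha)=\sup_{\beta\sim\alpha}d_E(\alpha,\beta).
\]
Orbits of $E(d)$ are weakly closed, so $\alpha$ is reconstructible if and only if $a(\alpha)=0$. The letters $c,C$ denote positive constants that may change from line to line.

\begin{lemma}\label{lem:compact}
If $\beta_n$ are probability measures and the sequence $[\beta_n]$ is tight, then suitable translates of the $\beta_n$ are tight. The function $a$ is weakly upper semicontinuous.
\end{lemma}
\begin{proof}
Choose $T$ with $[\beta_n]([0,T])\geq 1/2$ for all $n$. By Fubini's theorem, there is $x_n$ with $\beta_n\{\norm{x-x_n}\leq T\}\geq1/2$. Tightness follows from
\begin{equation}\label{eq:tail}
\beta_n\{\norm{x-x_n}>T+t\}\leq 2[\beta_n]((t,\infty)).
\end{equation}
Now let $\alpha_n\to\alpha$ with $a(\alpha_n)\geq\epsilon$. Pick $\beta_n\sim\alpha_n$ with $d_E(\alpha_n,\beta_n)\geq\epsilon-1/n$. After translating and passing to a subsequence, $\beta_n\to\beta$. The bracket and $d_E$ are weakly continuous, so $\beta\sim\alpha$ and $d_E(\alpha,\beta)\geq\epsilon$.
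\end{proof}

\begin{rmk}\label{rmk:stable}
It follows that reconstruction is continuous wherever it is possible: if $\alpha$ is reconstructible and $[\beta_n]\to[\alpha]$, then $d_E(\alpha,\beta_n)\to0$.
\end{rmk}

\section{The Case of a Typical Density}

Let $\Omega\subseteq\RR^d$ be a measurable set of positive measure, bounded or not, and let $\mathcal D(\Omega)$ be the set of probability densities vanishing outside $\Omega$. Let $\Omega^*$ be the set of points all of whose neighborhoods meet $\Omega$ in positive measure. It contains almost every point of $\Omega$. We call $[\alpha,\delta_p]$ the \emph{profile} of $\alpha$ at $p$.

\begin{theorem}\label{thm:typical}
The reconstructible densities form a dense $G_\delta$ subset of $\mathcal D(\Omega)$ in the $L^1$ norm. Moreover, for every $\rho_0\in\mathcal D(\Omega)$ and $\epsilon>0$, there is a reconstructible $\rho\in\mathcal D(\Omega)$ with
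\[
\norm{\rho-\rho_0}_1+\vol\{\rho\neq\rho_0\}<\epsilon .
\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem:compact}, $\{a=0\}$ is a $G_\delta$, so it suffices to prove the second assertion. Give $\mathcal D(\Omega)$ the metric
\[
d_*(\rho,\bar\rho)=\norm{\rho-\bar\rho}_1+\min(1,\vol\{\rho\neq\bar\rho\}).
\]
It is complete, by the completeness of $L^1$ and Fatou's lemma, and it is stronger than weak convergence.

Say that $\beta$ \emph{matches} $\alpha$ if for every $p\in\Omega^*$ there is $p'\in\RR^d$ with $[\beta,\delta_{p'}]=[\alpha,\delta_p]$. Fix a countable dense set $Q\subseteq\Omega^*$. For a probability measure $\alpha$ and $p\in Q$, define
\[
b_p(\alpha)=\sup_{\beta\sim\alpha}\ \inf_{p'\in\RR^d}d_P\big([\beta,\delta_{p'}],[\alpha,\delta_p]\big),\qquad
b(\alpha)=\sup\{d_E(\alpha,\beta):\beta\sim\alpha,\ \beta\text{ matches }\alpha\}.
\]
Observe that if $\beta_n\to\beta$ and the profiles $[\beta_n,\delta_{p_n'}]$ converge to a probability measure, then the $p_n'$ are bounded, and so the limit is a profile of $\beta$. This has two consequences. First, matching passes to weak limits, and the argument of Lemma \ref{lem:compact} shows that $b$ and the $b_p$ are weakly upper semicontinuous. Second, if $b_p(\alpha)=0$ for all $p\in Q$, then every $\beta\sim\alpha$ matches $\alpha$. If also $b(\alpha)=0$, then $\alpha$ is reconstructible. By Baire's theorem, it is therefore enough to show that the open sets $\{b_p<\tau\}$ and $\{b<\tau\}$ are $d_*$-dense in $\mathcal D(\Omega)$ for every $\tau>0$.

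Fix $\rho_0\in\mathcal D(\Omega)$. Let $Z$ be a set of small volume with $0<w:=\int_Z\rho_0<1$, and consider
\[
\alpha=\rho_01_{\RR^d\setminus Z}+\lambda,
\]
where $\lambda$ is a positive measure of mass $w$ on finitely many points of $\Omega^*$. Spread each atom of $\lambda$ uniformly over the part of $\Omega$ in a shrinking ball around it. This exhibits $\alpha$ as a weak limit of members of $\mathcal D(\Omega)$ at $d_*$-distance at most $2w+2\vol Z$ from $\rho_0$, and this bound tends to zero with $\vol Z$. By semicontinuity, it now suffices to make $b_p(\alpha)=0$, or $b(\alpha)=0$, with $\vol Z$ arbitrarily small.

For $b_p$, let $S\subset(0,\infty)$ be a union of very short open intervals around the positive rationals, and let $M$ be large. Take $Z$ containing $\{\rho_0>M\}$ and $\{x:\norm{x-p}\in S\}$, and take $\lambda=w\delta_p$. Then $b_p(\alpha)=0$ by Lemma \ref{lem:gaps} below. For $b$, take any small $Z$, and let $\lambda$ have masses proportional to $1,2,\ldots,2^d$ at affinely independent points of $\Omega^*$. Then $b(\alpha)=0$ by Lemma \ref{lem:anchors} below.
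\end{proof}

\begin{lemma}\label{lem:gaps}
Let $\alpha=f+w\delta_p$ be a probability measure, with $w>0$ and $f\geq0$ a bounded function. Assume that $f(x)=0$ whenever $\norm{x-p}\in S$, where $S$ is a dense open subset of $(0,\infty)$. Then for every $\beta\sim\alpha$ there is $p'$ with $[\beta,\delta_{p'}]=[\alpha,\delta_p]$.
\end{lemma}
\begin{proof}
We have $[\alpha]=w^2\delta_0+2w[f,\delta_p]+[f]$. The last two terms are absolutely continuous and give mass at most $Ct^d$ to $(0,t]$. Two distinct atoms of $\beta$ would create an atom of $[\beta]$ away from $0$, while $[\beta](\{0\})$ is the sum of the squared masses of the atoms of $\beta$. Hence $\beta=\gamma+w\delta_{p'}$, where $\gamma\geq0$ has no atoms and $[\gamma]([0,t])\leq Ct^d$.

Let $u_t$ be the uniform density on the ball of radius $t$ about $0$. Then
\[
\norm{\gamma*u_t}_2^2=\iint(u_t*u_t)(x-y)\,d\gamma(x)d\gamma(y)\leq\norm{u_t}_\infty\,[\gamma]([0,2t])\leq C.
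\]
Letting $t\to0$ shows that $\gamma$ has a density in $L^2$. The autocorrelation of an $L^2$ function is continuous, so $[\gamma]$ and $[f]$ have continuous densities on $(0,\infty)$. The equation $[\beta]=[\alpha]$ reads
\[
2w\big([\gamma,\delta_{p'}]-[f,\delta_p]\big)=[f]-[\gamma].
\]
Thus the left side has a continuous density $h$. Since $[f,\delta_p]$ vanishes on $S$ and $\gamma\geq0$, we have $h\geq0$ on $S$, and so everywhere. But $f$ and $\gamma$ have the same mass, so $\int h=0$. Therefore $h=0$.
\end{proof}

\begin{lemma}\label{lem:anchors}
Let $\alpha=f+\sum_{j=0}^dw_j\delta_{p_j}$ be a probability measure, where $f\in L^1$, $w_j=2^jw_0>0$, and $p_0,\ldots,p_d\in\Omega^*$ are affinely independent. If a probability measure $\beta$ matches $\alpha$, then $\beta=g\alpha$ for some $g\in E(d)$.
\end{lemma}
\begin{proof}
Choose a point $p'$ for each $p\in\Omega^*$, as in the definition of matching. The profile of $\alpha$ at $p_j$ has mass $w_j$ at $0$, so $\beta(\{p_j'\})=w_j$. In particular the $p_j'$ are distinct. For $p\in\Omega^*$, the atomic part of the common profile is $\sum_jw_j\delta_{\norm{p-p_j}}$. It dominates $\sum_jw_j\delta_{\norm{p'-p_j'}}$ and has the same mass, so the two are equal. The subset sums of the $w_j$ are distinct, whence
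\[
\norm{p'-p_j'}=\norm{p-p_j}\qquad\text{for all }j\text{ and all }p\in\Omega^*.
\]
Taking $p=p_l$ shows that the two simplices are congruent. Move $\beta$ so that $p_j'=p_j$ for all $j$. Then $p'=p$ for all $p\in\Omega^*$, and so the real analytic functions $G*\beta$ and $G*\alpha$ agree on $\Omega^*$. As this set has positive measure, they agree everywhere, and $\beta=\alpha$.
\end{proof}

\begin{rmk}
The theorem fails for continuous densities on a closed ball with the uniform norm, by the construction of \cite{Stuhrmann}. Let $\rho_l$ be the component of $\rho$ in spherical harmonics of degree $l$, and write $\rho_1(r\omega)=v(r)\cdot\omega$. On an open dense set of densities, $\rho$ is positive on the ball, the vectors $v(r)$ span $\RR^d$, and $\rho_2\neq0$. Choose a small rotation $g$ that does not fix $\rho_2$. Then $\bar\rho=\rho-\rho_2+\rho_2\circ g$ is a density, and $\bar\rho\sim\rho$ by \eqref{eq:intensity}. A rigid motion taking $\rho$ to $\bar\rho$ would preserve the ball and $\rho_1$, so it would be the identity. Thus $\rho$ is not reconstructible.
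\end{rmk}

\section{The Case of a Typical Mixture of Gaussians}

The gaps used above are not available for the densities $G*\nu$, which are positive and analytic. Their role is taken by distant components.

\begin{theorem}\label{thm:infinite}
The mixing measures $\nu$ for which $G*\nu$ is reconstructible form a dense $G_\delta$ in the space of probability measures on $\RR^d$ with the weak topology.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:compact} and Baire's theorem, it suffices to find, for each compactly supported $\nu_0$ and $0<\epsilon<1$, a measure $\nu$ with $d_P(\nu,\nu_0)\leq\epsilon$ and $a(G*\nu)<4\epsilon$.

The law $\alpha_0=G*\nu_0$ is determined by its moments. By the method of moments there is $n\geq2$ such that $d_E(\alpha_0,\beta)\leq\epsilon$ whenever $\beta$ has finite moments and the same cumulants of orders $2,\ldots,n$ as $\alpha_0$. We choose points $p_0,\ldots,p_N$ with distinct pairwise distances such that:
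\begin{enumerate}[(a)]
\item every probability measure with support $\{p_0,\ldots,p_N\}$ is reconstructible;
\item for each $j$, no non-zero polynomial of degree at most $n$ vanishes at all $p_l-p_j$ with $l\geq1$, $l\neq j$;
\item if quadratic forms $E_1,\ldots,E_N$ satisfy $(E_j+E_l)(p_j-p_l)=0$ for $1\leq j<l\leq N$, they are all zero.
\end{enumerate}
Almost every configuration will do if $N=M^d$ with $M$ large. For (a) this is Lemma \ref{lem:points} below, and for (b) it is clear. Condition (c) asks that a matrix with polynomial entries have full column rank, so one example suffices. Take the grid $\{1,\ldots,M\}^d$. Three points on a line with direction $e$ force $E_j(e)=0$ at each of them. Every grid point lies in such a triple for each coordinate direction $e_s$, and for one of $e_s\pm e_t$ whenever $s\neq t$. This gives (c).

Translate so that $p_0=0$. Put $m_0=1-\epsilon$, $m_j=\epsilon/N$ for $j\geq1$, and
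\[
\nu_R=m_0\nu_0+\sum_{j=1}^Nm_j\delta_{Rp_j},\qquad\alpha_R=G*\nu_R.
\]
Then $d_P(\nu_R,\nu_0)\leq\epsilon$. Let $\beta_R\sim\alpha_R$ along any sequence $R\to\infty$. We show that $\limsup d_E(\alpha_R,\beta_R)\leq3\epsilon$ along a subsequence, which implies $a(\alpha_R)<4\epsilon$ for large $R$.

Rescaled by $1/R$, the $\alpha_R$ converge to $\sum m_j\delta_{p_j}$. By (a) and Remark \ref{rmk:stable}, so do the rescaled $\beta_R$, after rigid motions. Fix $\eta>0$ so small that $[0,2\eta]$ and the intervals $I_{jl}=\norm{p_j-p_l}+[-2\eta,2\eta]$, $j<l$, are disjoint. Let $\beta_{R,j}$ be the restriction of $\beta_R$ to the ball of radius $\eta R$ about $Rp_j$. Its mass tends to $m_j$. The measure $[\beta_{R,j}]$ is dominated by the restriction of $[\alpha_R]$ to $[0,2\eta R]$, and these restrictions are tight. By Lemma \ref{lem:compact} we may pass to a subsequence along which $\beta_{R,j}$, recentered at some point $x_{R,j}$, converges to $m_j\gamma_j$ with $\gamma_j$ a probability measure. Necessarily $x_{R,j}/R\to p_j$.

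Take independent vectors $Y_j$ with laws $\gamma_j$, $X_0$ with law $\alpha_0$, and $X_1,\ldots,X_N$ standard normal. Let $e_{jl}$ be the unit vector along $p_j-p_l$. Up to mass $o(1)$, the restriction of $[\beta_R]$ to $RI_{jl}$ is $2[\beta_{R,j},\beta_{R,l}]$. Recentered at $\norm{x_{R,j}-x_{R,l}}$, it converges to $2m_jm_l$ times the law of $(Y_j-Y_l)\cdot e_{jl}$. The same computation applies to $[\alpha_R]$. Hence
\begin{equation}\label{eq:proj}
(Y_j-Y_l)\cdot e_{jl}\ \text{ and }\ (X_j-X_l)\cdot e_{jl}\ \text{ have the same law up to a shift.}
\end{equation}

Cram\'er's theorem \cite{Cramer} says that independent real summands of a normal variable are normal or constant. So $Y_j\cdot e_{jl}$ is normal or constant for distinct $j,l\geq1$. By (b), $Y_j$ has all moments and its cumulants of orders $3,\ldots,n$ vanish. Comparing variances in \eqref{eq:proj} and using (c), we see that its covariance is the identity. Now \eqref{eq:proj} with $j=0$, together with (b), shows that $Y_0$ has all moments and the same cumulants of orders $2,\ldots,n$ as $X_0$. Thus $d_E(\alpha_0,\gamma_0)\leq\epsilon$. Since $m_0=1-\epsilon$, we also have $d_E(\alpha_R,\alpha_0)\leq\epsilon$ and $\limsup d_E(\gamma_0,\beta_R)\leq\epsilon$.
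\end{proof}

The next lemma removes the restriction on the number of competing points from \cite{BK}. Arguments of this type appear in \cite{GGTZ}.

\begin{lemma}\label{lem:points}
Let $k\geq d+2$. For almost every configuration $P$ of $k$ points in $\RR^d$, every probability measure $\alpha$ with support $P$ is reconstructible.
\end{lemma}
\begin{proof}
By \cite[Theorem 2.6]{BK}, almost every $P$ is determined up to congruence, among $k$-point configurations, by its multiset of distances. We may also assume that its coordinates are algebraically independent over $\mathbb Q$. Then any set of fewer than $\binom{d+2}2$ of its squared distances is algebraically independent. Indeed, the graph they form has a vertex of degree at most $d$, the squared distances at that vertex are independent over the coordinates of the other points, and we can remove the vertex and use induction.

Let $\beta\sim\alpha$. The support of $\beta$ has the same set of distances as $P$, so it is finite and has at least $k$ points. Suppose that a distance occurs twice in it. Since $d+2\geq4$, some $d+2$ of its points then have fewer than $\binom{d+2}2$ different squared distances. The vanishing of their Cayley--Menger determinant is a polynomial relation among these values. It is non-trivial, since setting all values equal to $1$ gives the non-zero determinant of a regular simplex. This is a contradiction. So the support has exactly $k$ points and is congruent to $P$. The pairwise products of the masses agree with those of $\alpha$, and as $k\geq3$, so do the masses.
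\end{proof}

\section{The Case of a Rotation Invariant Mixture of Gaussians}\label{sec:radial}

\begin{theorem}\label{thm:radial}
Let $\nu$ be a rotation invariant probability measure with compact support, and let $F$ be the even entire function with $\hat\nu(\xi)=F(\norm\xi)$. Then $\rho=G*\nu$ is reconstructible if and only if all zeros of $F$ are real.
\end{theorem}
\begin{proof}
Let $\nu$ be supported in the ball of radius $R$, so that $|F(s)|\leq e^{R|s|}$. We write $t=s^2$.

Assume that the zeros are real. By Hadamard's theorem $F(s)=\prod_n(1-t/t_n)$ with $t_n>0$. Let $Y,Y'$ be independent with law $\beta\sim\rho$. For a Borel subset $A$ of the sphere, put
\[
K_A(s)=\int_AE\big(e^{-\ii s\omega\cdot(Y-Y')}\big)\,d\sigma(\omega).
\]
This is an even entire function, because $Y-Y'$ is symmetric with Gaussian tails. It is non-negative on the real and imaginary axes. Adding the function of the complementary set and using \eqref{eq:intensity}, we get $0\leq K_A(s)\leq e^{-s^2}F(s)^2$ on both axes. It follows that
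\[
|K_A(s)|\leq K_A(\ii\operatorname{Im}s)\leq e^{(\operatorname{Im}s)^2+2R|s|}.
\]
Since the zeros of $F$ are real, $h(t)=e^{s^2}K_A(s)/F(s)^2$ is entire, and $0\leq h\leq1$ on $\RR$. As an entire quotient of functions of order at most $1$ in $t$, it has order at most $1$. For $\operatorname{Re}t\leq0$ we have $|F(s)|\geq1$, and so
\[
|h(t)|\leq\exp\Big(\tfrac12(|t|+\operatorname{Re}t)+2R|t|^{1/2}\Big).
\]
For $0<\delta<1$ we have $\frac12(1-\cos\delta)<\delta\sin\delta$. Hence $h(t)e^{\ii\delta t}$ is bounded on the rays $\arg t=0,\ \pi-\delta,\ \pi$. By the Phragm\'en--Lindel\"of principle it is bounded in the two sectors between them, and therefore bounded by $1$ in the upper half plane. Letting $\delta\to0$ and reflecting, we find that $h$ is bounded. So $h\equiv h(0)=\sigma(A)$.

By \eqref{eq:tail}, $Y$ has Gaussian tails, so $s\mapsto\hat\beta(s\omega)$ is entire of order at most $2$. As $A$ was arbitrary,
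\[
\hat\beta(s\omega)\hat\beta(-s\omega)=e^{-s^2}F(s)^2\qquad\text{for all }\omega\text{ and }s.
\]
Thus the zeros of $\hat\beta(s\omega)$ are real. The left side is $|\hat\beta(s\omega)|^2$ for real $s$, so they are the zeros of $F$, with the same multiplicities. Hence $\hat\beta(s\omega)=F(s)e^{c_1s+c_2s^2}$. The last display gives $c_2=-1/2$, and translating $\beta$ to have mean zero gives $c_1=0$. So $\beta$ is a translate of $\rho$.

Conversely, let $z$ be a non-real zero. As $F$ is positive on the imaginary axis, $z^2$ is not real. Put
\[
p(t)=(1-t/z^2)(1-t/\bar z^2)=1+p_1t+p_2t^2,\qquad|p_1|<2\sqrt{p_2}.
\]
The function $F(\norm\xi)/p(\norm\xi^2)$ is bounded on $\RR^d$ and extends to an entire function of exponential type. By the Paley--Wiener--Schwartz theorem it is the Fourier transform of a compactly supported distribution. Let $u$ be the convolution of that distribution with $G$. Then $u$ is real and radial, all its derivatives have Gaussian decay, and $p(-\nabla^2)u=\rho$.

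We claim that the partial derivatives of $u$ of order at most $3$ are bounded by $C\rho$. In terms of the radius $r\geq1$, the vector $U=(u,u',u'',u''')$ satisfies $|U'|\leq C|U|+C\rho$. Gronwall's inequality, applied from infinity, gives
\[
|U(r)|\leq C\int_r^\infty e^{C(r'-r)}\rho(r')\,dr'.
\]
Comparing the integrands in $G*\nu$ gives $\rho(r')\leq\rho(r)e^{-(r'-r)(r-R)}$ for $r'\geq r$. This proves the claim for large $r$. On a bounded set it holds because $\rho>0$.

Let $H(\xi)$ be a real multiple of $\xi_1\xi_2$ with $\int H^2d\sigma=1$. For small $\epsilon>0$ and $t=\norm\xi^2$, define
\[
P(\xi)=p(t)-\epsilon t+\ii\sqrt{2\epsilon d}\,(1-\sqrt{p_2}\,t)\,\xi_1+\kappa H(\xi),\qquad
\kappa=\sqrt{\epsilon(2p_1+4\sqrt{p_2}-\epsilon)}>0.
\]
By orthogonality of $1$, $\omega_1$ and $H$ on the sphere,
\[
\int|P(s\omega)|^2d\sigma(\omega)=(p(t)-\epsilon t)^2+2\epsilon t(1-\sqrt{p_2}\,t)^2+\kappa^2t^2=p(t)^2.
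\]
Let $\bar\rho$ have Fourier transform $P\hat u$. It is real, has integral $1$, and $[\bar\rho]=[\rho]$ by \eqref{eq:intensity}. The polynomial $P(\xi)-p(\norm\xi^2)$ has degree $3$ and coefficients $O(\sqrt\epsilon)$, so $|\bar\rho-\rho|\leq C\sqrt\epsilon\,\rho$. Hence $\bar\rho$ is a density when $\epsilon$ is small. Finally $|P\hat u|$ is not invariant under $\xi_2\mapsto-\xi_2$, so $\bar\rho$ is not a rigid image of $\rho$.
\end{proof}

\begin{rmk}
For $\nu=\delta_0$ we obtain a form of Cram\'er's theorem that uses only the length of a difference: if $Y,Y'$ are independent copies of a vector in $\RR^d$ and $\frac12\norm{Y-Y'}^2$ has the law $\chi^2_d$, then $Y$ is Gaussian with identity covariance. For the uniform measure on a sphere or a ball, the zeros of $F$ are zeros of a Bessel function of non-negative order, and so are real.
\end{rmk}

\section{The Case of a Finite Mixture of Gaussians}

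\begin{theorem}\label{thm:finite}
Let $\rho(x)=\sum_{i=1}^k\pi_iG(x-\mu_i)$, where the means are distinct and the weights are positive with sum $1$. Then $\rho$ is reconstructible if and only if $k=1$. If $k\geq2$, every $L^1$ neighborhood of $\rho$ contains infinitely many positive real analytic densities $\bar\rho\sim\rho$, no two of which are related by a rigid motion.
\end{theorem}
\begin{proof}
The case $k=1$ is part of Theorem \ref{thm:radial}. Let $k\geq2$ and $\nu=\sum\pi_i\delta_{\mu_i}$. We construct a small signed function $h\neq0$ with $[\nu+h]=[\nu]$ and $G*(\nu+h)>0$.

Let $D$ be the largest distance between two means, and set
\[
m(r)=r^{d-1}(D-r)^{(d-1)/2},\qquad\HH=L^2((0,D),m\,dr),\qquad\HH'=L^2((0,D),dr/m).
\]
These spaces are dual under $\int\varphi\psi\,dr$. For $\varphi\in\HH$ put
\[
T_i\varphi(x)=\varphi(\norm{x-\mu_i}),\qquad T=\sum_{i=1}^k\pi_iT_i.
\]
Take the normalization of the means and the sets $W,\widetilde W$ from Lemma \ref{lem:onto} below. For $h\in L^2(W\cup\widetilde W)$, let $Lh$ be the density of $[\nu,h]$. Then $L$ is the adjoint of $T$. By parts (ii) and (iii) of the lemma, $L$ is bounded into $\HH'$ and has a bounded right inverse $K:\HH'\to L^2(W)$.

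Let $q(h,h')$ be the density of $[h,h']$. By the Cauchy--Schwarz inequality it is at most $Cr^{d-1}\norm h_2\norm{h'}_2$ in absolute value, and by (i) it vanishes for $r>3D/4$. So $q$ is a bounded bilinear map into $\HH'$. The equation $[\nu+h]=[\nu]$ reads $2Lh+q(h,h)=0$. It holds for $h=\epsilon1_{\widetilde W}+v$ provided that
\[
v=-K\Big(\epsilon L1_{\widetilde W}+\tfrac12q(\epsilon1_{\widetilde W}+v,\ \epsilon1_{\widetilde W}+v)\Big).
\]
For a suitable $C$ and all small $\epsilon>0$, the right side is a contraction of the ball $\norm v_2\leq C\epsilon$ in $L^2(W)$. Let $v$ be its fixed point. Comparing total masses gives $(1+\int h)^2=1$, and since $h$ is small, $\int h=0$. So the analytic function $\bar\rho=G*(\nu+h)$ has integral $1$, and $[\bar\rho]=[\rho]$.

It remains to check positivity. Fix $x$, and put $X=1+e^{x\cdot\mu_2}$ and $Y=\int_{\widetilde W}e^{x\cdot y}dy$. Since $G(x-y)=G(x)e^{x\cdot y}e^{-\norm y^2/2}$ and $\mu_1=0$,
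\[
\bar\rho(x)/G(x)\geq c(X+\epsilon Y)-\int_W|v(y)|e^{x\cdot y}dy .
\]
For each of the pieces $E_l$ of $W$, a change of variables gives
\[
\int_{E_l}e^{2x\cdot y}dy=2^{-d}e^{x\cdot z_l}\int_{2E_l-z_l}e^{x\cdot y}dy\leq XY,
\]
because $z_l$ lies between $0$ and $\mu_2$. By the Cauchy--Schwarz inequality,
\[
\int_W|v(y)|e^{x\cdot y}dy\leq C\epsilon\sqrt{XY}\leq C\sqrt\epsilon\,(X+\epsilon Y).
\]
The constants do not depend on $x$ or $\epsilon$, so $\bar\rho>0$ for small $\epsilon$.

The density $\bar\rho$ determines $\nu+h$, and hence its absolutely continuous part $h$. So $\norm h_2$ is an invariant of $\bar\rho$ under rigid motions. It is positive because $h=\epsilon$ on $\widetilde W\setminus W$, and it is $O(\epsilon)$, as is $\norm{\bar\rho-\rho}_1$. Letting $\epsilon\to0$ produces the required densities.
\end{proof}

\begin{lemma}\label{lem:onto}
Let $k\geq2$. The means can be relabeled and translated so that $\mu_1=0$, $\norm{\mu_2}=D$, and the following holds. There are finitely many open sets $E_l$, and points $z_l$ on the segment $[0,\mu_2/2]$, such that $W=\bigcup E_l$ and $\widetilde W=\bigcup(2E_l-z_l)$ satisfy:
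\begin{enumerate}[(i)]
\item $W\cup\widetilde W$ has diameter at most $3D/4$, its points are at distance less than $D$ from every mean, and $\widetilde W\setminus W$ has positive volume;
\item $T:\HH\to L^2(W\cup\widetilde W)$ is bounded;
\item $\norm{T\varphi}_{L^2(W)}\geq c\norm\varphi_\HH$ for all $\varphi\in\HH$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mu_1=0$ be an endpoint of a diameter. Put $\FF=\{j:\norm{\mu_j}=D\}$ and $e_j=\mu_j/D$ for $j\in\FF$. As $D$ is the diameter, $e_j\cdot e_l\geq1/2$ for $j,l\in\FF$, so these vectors generate a pointed polyhedral cone. Label them so that $e_2$ spans an extreme ray. Then there is a unit vector $\theta\perp e_2$, and $0<\kappa<1/2$, with $\theta\cdot e_j\geq2\kappa$ for $j\in\FF\setminus\{2\}$.

For an open set $E$, let $s_i^E(r)$ be the area of $E\cap\{\norm{x-\mu_i}=r\}$, so that
\[
\norm{T_i\varphi}_{L^2(E)}^2=\int\varphi^2s_i^E\,dr .
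\]
We use repeatedly that the part of a sphere inside a ball of radius $\ell$ has area at most $C\ell^{d-1}$.

\smallskip
\emph{Step 1: distances near $0$ and near $D$.} For small $\eta>0$, define a cone and a thin horn at the origin:
\begin{align*}
A&=\big\{x:\ 0<\norm x<\eta,\ \ \big\|x/\norm x-e_2\big\|<1/4\big\},\\
B&=\big\{x:\ 0<\norm x<\eta,\ \ \big\|x/\norm x-\theta\big\|<\kappa,\ \ 2\norm x^2<D\,x\cdot e_2<3\norm x^2\big\}.
\end{align*}
In this step, constants do not depend on $\eta$. For $j\in\FF$ we have $D^2-\norm{x-\mu_j}^2=2D\,x\cdot e_j-\norm x^2$. Therefore
\begin{equation}\label{eq:sizes}
\begin{aligned}
D-\norm{x-\mu_j}&\asymp\norm x&&\text{on }2A\text{ for }j\in\FF,\text{ and on }B\cup2B\text{ for }j\in\FF\setminus\{2\},\\
D-\norm{x-\mu_2}&\asymp\norm x^2&&\text{on }B\cup2B.
\end{aligned}
\end{equation}
At radius $r=D-t$, the sections in the first line have area at most $Ct^{d-1}$ and are empty for $t>2\eta$. Those in the second line have area at most $Ct^{(d-1)/2}$. For $j\notin\FF\cup\{1\}$, the sections have area at most $C\eta^{d-1}$, and their radii stay in a fixed compact subinterval of $(0,D)$. Also $s_1^B(r)\leq Cr^d$, since the directions in this section lie in a band of width $r/D$ near an equator. So all sections of $A,B,2A,2B$ have area at most $Cm$, and moreover
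\[
s_j^A\leq C\eta^{1/2}m\quad(j\neq1),\qquad s_j^B\leq C\eta^{1/2}m\quad(j\neq2).
\]

On the other hand, $s_1^A\geq cm$ on $(0,\eta)$, and $s_2^B\geq cm$ on $(r_\eta,D)$, where $r_\eta^2=D^2-3\eta^2$. To see the latter, put $\tau=D^2-r^2$. The section consists of the points of the sphere with $\tau/5<\norm x^2<\tau/3$ whose direction is within $\kappa$ of $\theta$. It contains a cap of radius $c\sqrt\tau$ about a point $\frac12\sqrt\tau\,\theta+O(\tau)$.

Isolate $\pi_1T_1\varphi$ on $A$ and $\pi_2T_2\varphi$ on $B$. The remaining terms of $T\varphi$ have norm at most $C\eta^{1/4}\norm\varphi_\HH$. We can thus fix $\eta<D/16$ so small that
\begin{equation}\label{eq:ends}
\norm{\varphi1_{(0,\eta)\cup(r_\eta,D)}}_\HH\leq C\norm{T\varphi}_{L^2(A\cup B)}+\tfrac12\norm\varphi_\HH .
\end{equation}
We take $A$ and $B$ as two of the sets $E_l$, with $z_l=0$.

\smallskip
\emph{Step 2: the other distances.} Let $\Lambda$ be the union of the lines through two means. Each $r\in[\eta,r_\eta]$ equals $\norm{z-\mu_i}$ for some $i\in\{1,2\}$ and some $z\in(0,\mu_2/2]$. By strict convexity of balls, $\norm{z-\mu_j}<D$ for all $j$. Choose an open ball $E$ about $z$, of radius less than $D/16$, such that these inequalities persist on the closure of $2E-z$. A sphere meets $\Lambda$ in a finite set and $d\geq2$. So $E$ contains a ball $E'$, centered at distance $r$ from $\mu_i$, whose closure misses $\Lambda$. Then $s_i^{E'}$ is bounded below on a neighborhood of $r$. Finitely many such neighborhoods cover $[\eta,r_\eta]$. The corresponding balls $E$ and their centers are the remaining $E_l$ and $z_l$.

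All sections of $W\cup\widetilde W$ have area at most $Cm$, which is (ii). This set lies within $D/8$ of $[0,\mu_2/2]$, and the supremum of $x\cdot\mu_2$ is larger on the open set $\widetilde W$ than on $W$. Together with \eqref{eq:sizes} and the choice of the balls, this gives (i).

\smallskip
\emph{Step 3: reduction to injectivity.} Suppose that $\norm{\varphi_n}_\HH=1$, that $\varphi_n\to0$ weakly, and that $T\varphi_n\to0$ in $L^2(W)$. Take $E'$ and $i$ as in Step 2. For $j\neq i$, the map $x\mapsto(\norm{x-\mu_i},\norm{x-\mu_j})$ is a submersion near the closure of $E'$. It therefore takes Lebesgue measure on $E'$ to a bounded density with compact support in $(0,D)^2$. This density is a Hilbert--Schmidt kernel, so $\int_{E'}T_j\varphi_n\,T_i\varphi_n\to0$. Consequently
\[
\pi_i\int_{E'}(T_i\varphi_n)^2=\int_{E'}T\varphi_n\,T_i\varphi_n+o(1)\to0 .
\]
Thus $\varphi_n\to0$ in $L^2(\eta,r_\eta)$, which contradicts \eqref{eq:ends}.

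It follows that the kernel $\mathcal N$ of $T:\HH\to L^2(W)$ contains no infinite orthonormal sequence, so it has finite dimension. It also follows that (iii) holds if $\mathcal N=0$, since every weak limit of unit vectors with $T\varphi_n\to0$ lies in $\mathcal N$.

\smallskip
\emph{Step 4: the kernel is preserved by the radial Laplacian.} Let $\mathcal N'$ be the space of $\varphi\in C^\infty(0,D)$ with $T\varphi=0$ on $W\setminus\{\mu_1,\ldots,\mu_k\}$. It is preserved by $\varphi\mapsto\varphi''+(d-1)\varphi'/r$. We show that $\mathcal N=\mathcal N'$.

Let $\varphi\in\mathcal N$. Every $r\in(0,D)$ equals $\norm{x-\mu_i}$ for some $i$ and some $x\in W\setminus\Lambda$. The wave front set of a pullback by a submersion is conormal to the fibers \cite[Theorem 8.2.4]{Hormander}. So at $x$, that of $T_j\varphi$ consists of multiples of $x-\mu_j$. These vectors are pairwise non-parallel, and $\pi_iT_i\varphi=-\sum_{j\neq i}\pi_jT_j\varphi$ near $x$. Hence $T_i\varphi$ is smooth near $x$, and $\varphi$ is smooth near $r$. This proves $\mathcal N\subseteq\mathcal N'$.

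Now let $\varphi\in\mathcal N'$, and let $M(t)$ be the maximum of $|\varphi|$ on $[t,D-t]$. For small $t$, evaluate $T\varphi=0$ at a point of $B$ at distance $D-t$ from $\mu_2$. By \eqref{eq:sizes}, its distances to the other means lie in $[c\sqrt t,D-c\sqrt t]$, so $|\varphi(D-t)|\leq CM(c\sqrt t)$. Evaluating at $te_2\in A$, and using this bound for the terms $j\in\FF$, gives $|\varphi(t)|\leq CM(c\sqrt t)$ as well. So there is $t_0>0$ with
\[
M(t)\leq\max\big(M(t_0),\,CM(t^{2/3})\big)\qquad\text{for }t<t_0.
\]
Iterating $O(\log\log(1/t))$ times, we see that $M(t)$ grows at most like a power of $\log(1/t)$. Hence $\varphi\in\HH$, and $\mathcal N'\subseteq\mathcal N$.

\smallskip
\emph{Step 5: the kernel is zero.} Otherwise, by Steps 3 and 4, its complexification contains some $\varphi\neq0$ with $\varphi''+(d-1)\varphi'/r=-z^2\varphi$ for a complex number $z$. This $\varphi$ extends analytically to $(0,\infty)$, so $T\varphi=0$ on the connected set $\RR^d\setminus\{\mu_1,\ldots,\mu_k\}$. Letting $x\to\mu_1$ shows that $\varphi$ is bounded near $0$. For $d\geq2$, the solutions bounded near $0$ are the multiples of $J(zr)$. Thus
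\[
0=\sum_j\pi_jJ(z\norm{x-\mu_j})=\int e^{\ii z\omega\cdot x}\,\hat\nu(z\omega)\,d\sigma(\omega)\qquad\text{for all }x.
\]
Here $z\neq0$, since $\sum\pi_j=1$. Differentiating at $x=0$ shows that $\hat\nu(z\omega)$ is orthogonal to all polynomials in $\omega$, so it vanishes on the sphere.

Choose a plane through the origin on which the means have distinct orthogonal projections $\zeta_j$, and identify it with $\mathbb C$. Restricting to its unit circle gives
\[
\sum_j\pi_j\exp\Big(-\frac{\ii z}2\big(\bar\zeta_jw+\zeta_j/w\big)\Big)=0
\]
for $|w|=1$, and therefore for all $w\neq0$. Let $w\to\infty$ along a ray on which the numbers $\operatorname{Re}(-\ii z\bar\zeta_jw)$ are distinct. One term then dominates the others, a contradiction.
\end{proof}

\begin{rmk}
By scaling, Theorems \ref{thm:infinite}, \ref{thm:radial} and \ref{thm:finite} hold whenever the common covariance is a positive multiple of the identity. We have not treated other covariances. We also do not know whether $G*\nu$ can be reconstructible when $\nu$ has compact support and is not rotation invariant about any point.
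\end{rmk}

\end{document}
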